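\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Derivation of Equilibrium Networks in the Two-Operator Secure Network Design Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game introduced by Chen, Touati and Zhu, two operators build a two-layer network in turn, and an adversary who can afford $k$ link removals then tries to disconnect it. Those authors characterize the subgame perfect equilibria. They also construct an equilibrium network when the layers have the same odd size, $k$ is odd, and each operator pays at least as much for a link between the layers as for a link inside its own. We give short, self-contained proofs of the characterization and of an explicit construction. When $k$ is below the layer size, which is the range their construction treats, one rule replaces their three families of Hamiltonian cycles: links join nodes whose labels add up to one of $0,\dots,k$ modulo the layer size. Optimality follows from a degree count and one exchange step. We also allow even layer sizes and every odd $k$, and we correct the equilibrium link counts in two boundary regimes. A brief argument recovers the unboundedness of the price of anarchy.
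\end{abstract}

\section{Introduction}
An infrastructure that relies on the Internet of Things (IoT) often has two layers run by different operators, such as aerial relays and ground vehicles. Both operators need the whole network to survive jamming, and each would like the other to pay for the redundant links. Chen, Touati and Zhu \cite{CTZ} model this conflict as a game in which operator~1, operator~2 and an adversary move in that order.

The main result of \cite{CTZ} is the solution of this game, and it has two parts. Lemma~4 of that paper characterizes the subgame perfect equilibrium (SPE) for all parameters. Section~V and Algorithm~1 then determine how many links of each type the operators buy, and build a network with those counts. The second part assumes layers of equal odd size $N$, an odd attack budget $k$, and links between the layers that are no cheaper than links inside them. Its last stage also assumes $k<N$.

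Most of the work lies in that construction. It superposes three families of Hamiltonian cycles. The first is spliced together from two Harary networks, using a cited theorem on their Hamiltonian decompositions. The second is a single cycle that absorbs a remainder, and the third runs entirely between the layers. The families must be kept disjoint from one another, and Menger's theorem is invoked for connectivity.

Our observation is that one family suffices. Take two copies of a path and join them at both ends. The result is a cycle, and it stays a cycle if the two copies of any edge are crossed over. The number of links between the layers can therefore be adjusted with no effect on connectivity.

This paper contributes the following.
\begin{enumerate}
\item We prove the SPE characterization for all parameters (Theorem~\ref{thm:spe}). This is the backward induction of \cite{CTZ}, done in one pass. We also give a shorter proof that the price of anarchy is unbounded (Proposition~\ref{prop:poa}).
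\item For equal layers, odd $k$ and the above ordering of costs, we construct an equilibrium network in $O(Nk)$ steps (Theorem~\ref{thm:main}). This is the main simplification. The proof uses no outside theorem.
\item Within that setting we need neither odd $N$ nor $k<N$. Our link counts agree with those of \cite{CTZ} apart from two boundary regimes, where examples show that the earlier counts can be unrealizable.
\end{enumerate}

\subsection{Organization of the Paper}
After the review in Section~\ref{sec:related}, Section~\ref{sec:model} recalls the game and Section~\ref{sec:spe} characterizes its equilibria. The construction and its optimality occupy Section~\ref{sec:design}. Two worked instances follow in Section~\ref{sec:cases}, and Section~\ref{sec:conclusion} lists what is left untreated.

\section{Related Work}\label{sec:related}
The closest work is \cite{CTZ}, whose conference version \cite{CTZconf} omits the detailed proofs. We know of no later proof of its results. We keep its plan of matching a degree bound with link-disjoint Hamiltonian cycles. Moreover, the remainder cycle in Stage~3 of its algorithm already mixes parallel and crossed copies of the edges of a path. We use that device for every cycle, on paths that are disjoint by definition.

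Harary \cite{Harary} found the sparsest networks of given connectivity, and \cite{CTZmulti} applies them to a two-layer problem with a single designer. Erd\H{o}s \emph{et al.} \cite{EHIM} realize a degree sequence with a prescribed number of edges across a bipartition, using swaps that change this number by two. Their realizations need not be connected.

Our graph-theoretic ingredients are classical. The paths are the zigzags of Walecki's construction \cite{Alspach}. Replacing each edge by a parallel or crossed pair is the 2-lift of a signed graph \cite{BL}. Lifts of Hamiltonian paths also occur in the study of symmetric Hamiltonian decompositions; see, e.g., \cite{Sym}. The cut estimate that we use for $k\ge N$ goes back to Chartrand \cite{Chartrand}. What we add is their use to shorten the solution of the game. Everything we need is proved below.

\section{Network Model and Problem Formulation}\label{sec:model}
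The model is that of \cite{CTZ}. The nodes form two nonempty layers $\cN_1$ and $\cN_2$, of sizes $n_1$ and $n_2$, and $n=n_1+n_2$. Networks are simple and undirected. Let $E_i$ be the set of possible \emph{inner links} of $\cN_i$, and $E_{1,2}$ the set of possible \emph{cross links} between the layers. Each player sees all earlier moves.
\begin{enumerate}
\item Operator~1 builds $\cE_1\subseteq E_1\cup E_{1,2}$, paying $c_1$ per inner link and $c_{1,2}$ per cross link.
\item Operator~2 builds $\cE_2\subseteq E_2\cup E_{1,2}$, paying $c_2$ per inner link and $c_{2,1}$ per cross link.
\item The adversary removes a subset of $\cE_1\cup\cE_2$, paying $c_A$ per link.
\end{enumerate}
All unit costs lie in $(0,1)$, and $C_i=C_i(\cE_i)$ denotes the total cost of operator~$i$. Rebuilding an existing link only adds cost, so we take $\cE_1$ and $\cE_2$ to be disjoint. If the final network is connected, each operator earns a reward of $1$. Otherwise the adversary does. A payoff is the reward minus the player's own cost.

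An SPE is a profile of pure strategies in which each player's move is optimal after every history. Two ties are settled as in \cite{CTZ}: the adversary is willing to pay exactly $1$ to disconnect the network, and an operator is unwilling to pay exactly $1$ to secure it. Put
\[
k=\lfloor 1/c_A\rfloor,\qquad d=k+1 .
\]

\begin{definition}[Resistant Network and Viable Pair]
A \emph{cut} is the set of links leaving a nonempty proper subset of the nodes. A network is \emph{resistant} if every cut has at least $d$ links, that is, if no $k$ removals disconnect it. A pair $(\cE_1,\cE_2)$ is \emph{viable} if $\cE_1\cup\cE_2$ is resistant, $C_1<1$ and $C_2<1$.
\end{definition}

In the \emph{null outcome} nothing is built or removed, and the payoffs are $(0,0,1)$.

\section{SPE Analysis}\label{sec:spe}
\subsection{Backward Induction}

\begin{theorem}[SPE Outcomes]\label{thm:spe}
If no pair is viable, every SPE has the null outcome. Otherwise the SPE outcomes are exactly the viable pairs in which
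\begin{enumerate}
\item $\cE_1$ minimizes $C_1$ over all viable pairs, and
\item $\cE_2$ minimizes $C_2$ over the viable pairs with this $\cE_1$,
\end{enumerate}
followed by no attack. The payoffs are then $(1-C_1,1-C_2,0)$.
\end{theorem}

\begin{proof}
The adversary leaves a disconnected network alone. Against a connected one, it removes a smallest cut if that costs at most $1$, i.e., if the cut has at most $k$ links. Otherwise it removes nothing. So the operators are rewarded exactly when $\cE_1\cup\cE_2$ is resistant.

Operator~2 therefore answers $\cE_1$ with a cheapest resistant completion if one costs less than $1$, and with $\emptyset$ otherwise. Operator~1 gets $1-C_1$ in the first case and $-C_1$ in the second. This is positive exactly when $\cE_1$ belongs to a viable pair. Hence operator~1 plays a cheapest such $\cE_1$, or $\emptyset$ if there is none. Conversely, any way of choosing among these optimal moves is an SPE.
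\end{proof}

\textit{Remark:} In an optimal viable pair, deleting a link lowers its owner's cost, so it must destroy resistance. The smallest cut thus has exactly $k+1$ links. Both minimizations may therefore be restricted to such networks, which gives the form stated in \cite[Lemma~4]{CTZ}.

\subsection{Efficiency of the Equilibria}
The price of anarchy (PoA) is the largest value of $C_1+C_2$ at an SPE, divided by its least value over all pairs with a resistant union. Letting $\varepsilon\to0$ below shows that it is unbounded, which is \cite[Proposition~2]{CTZ}.

\begin{proposition}\label{prop:poa}
Let $n_2\ge k+1$, $c_{2,1}=n^{-2}$ and $c_1=c_2=c_{1,2}=\varepsilon\le n^{-2}$. Then $\mathrm{PoA}\ge 1/(n^4\varepsilon)$.
\end{proposition}

\begin{proof}
The network $E_2\cup E_{1,2}$ is resistant, because every cut splits a clique $\cN_2\cup\{v\}$, $v\in\cN_1$, with at least $d+1$ nodes. It has fewer than $n^2$ links, so operator~2 can build it alone for less than $1$. By Theorem~\ref{thm:spe}, operator~1 builds nothing at an SPE, and operator~2 pays at least $n^{-2}$ to join the layers. The same network costs at most $n^2\varepsilon$ in total if operator~1 buys the cross links.
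\end{proof}

\section{Design and Analysis of the Equilibrium Network}\label{sec:design}
Throughout this section we assume that
\begin{equation}\label{eq:assume}
n_1=n_2=N,\quad k\text{ is odd},\quad c_1\le c_{1,2},\quad c_2\le c_{2,1}.
\end{equation}
Then $d$ is even, and
\[
L=\tfrac12 (N-1)\min\{d,N\}
\]
is an integer.

\subsection{Network Construction}
Write $\cN_1=\{x_i\}$ and $\cN_2=\{y_i\}$, with \emph{labels} $i\in\mathbb{Z}_N$. A pair $\{i,j\}$ of distinct labels has two \emph{parallel links} $x_ix_j,\ y_iy_j$ and two \emph{twisted links} $x_iy_j,\ y_ix_j$. The link $x_iy_i$ is the \emph{rung} at $i$.

\begin{lemma}\label{lem:build}
For every integer $a$ with $0\le a\le L$ and $Nd-2a\le N^2$, there is a resistant network $H_a$ with $a$ inner links in each layer and $Nd-2a$ cross links.
\end{lemma}

\begin{proof}[Proof for $k<N$]
For $s=0,\dots,k$, form a set of links $M_s$ by the following rule.
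\begin{quote}
For each pair $\{i,j\}$ with $i+j\equiv s \pmod N$, take either its parallel links or its twisted links. For each $i$ with $2i\equiv s$, take the rung at $i$.
\end{quote}
Whatever the choices, $M_s$ is a perfect matching that joins each node labeled $i$ to a node labeled $s-i$. These matchings are disjoint, since $0,\dots,k$ are distinct modulo $N$.

Let $s$ be even. Then $M_s\cup M_{s+1}$ has exactly two rungs, at $s/2$ and at $s/2+\lceil N/2\rceil$. A step along $M_s$ followed by a step along $M_{s+1}$ changes the label by
\[
i\ \longmapsto\ s-i\ \longmapsto\ i+1 .
\]
So every node can reach the rung at $s/2$, and $M_s\cup M_{s+1}$ is connected. As all its degrees are $2$, it is a Hamiltonian cycle. Each of these $d/2$ cycles meets every cut at least twice, so their union is resistant.

The union has $Nd$ links, $d$ of them rungs, so it uses $(Nd-d)/2=L$ pairs. Choose the parallel links for any $a$ of these pairs and the twisted links for the others.
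\end{proof}

This replaces Stages~2--4 of \cite{CTZ}. The remaining case is needed only beyond the range of that construction.

\begin{proof}[Proof for $k\ge N$]
Put $r=d-N$. The hypotheses say that $Nr/2\le a\le\binom N2$, so $r<N$. Let $R$ be the graph on $\mathbb{Z}_N$ that joins distinct labels at cyclic distance at most $\lfloor r/2\rfloor$. If $r$ is odd, then so is $N$, and we also join $i$ to $i+(N-1)/2$ for $0\le i\le (N-1)/2$. All degrees in $R$ equal $r$, except that one equals $r+1$ when $r$ is odd. Thus $R$ has $\lceil Nr/2\rceil\le a$ edges, and we extend it to a set $P$ of $a$ pairs.

Take the parallel links of the pairs in $P$, the twisted links of the pairs in $R$ or outside $P$, and the rungs at the labels of degree $r$ in $R$. Every node has degree $N+r=d$, which gives the stated counts. The smaller side of a cut has $t$ nodes with $1\le t\le N<d$, so the cut has at least $t(d-t+1)\ge d$ links.
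\end{proof}

\subsection{Optimal Division of the Links}
For an integer $0\le e\le Nd$, put
\[
a(e)=\min\{e,\ Nd-e,\ L\}.
\]
Call $e$ \emph{feasible} if $Nd-2a(e)\le N^2$. This always holds when $k<N$. For feasible $e$, divide $H_{a(e)}$ into a pair $S_e$ as follows. Operator~1 builds the inner links of $\cN_1$ and any $e-a(e)$ of the cross links, and operator~2 builds the rest. Their costs are
\begin{align*}
\varphi_1(e)&=c_1\,a(e)+c_{1,2}\,\bigl(e-a(e)\bigr),\\
\varphi_2(e)&=c_2\,a(e)+c_{2,1}\,\bigl(Nd-e-a(e)\bigr).
\end{align*}
The next lemma shows that no other pairs need to be considered.

\begin{lemma}\label{lem:dom}
If $\cE_1\cup\cE_2$ is resistant, then some feasible $e$ satisfies $\varphi_1(e)\le C_1(\cE_1)$ and $\varphi_2(e)\le C_2(\cE_2)$.
\end{lemma}

\begin{proof}
Let $\cE_i$ have $a_i$ inner links and $b_i$ cross links, and put $a=\min\{a_1,a_2,L\}$. We claim that
\[
0\le Nd-2a\le b_1+b_2\le N^2 .
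\]
Only the middle inequality needs proof. If $a=a_i$, it follows by summing the degrees in $\cN_i$. Otherwise $a=L<a_1\le\binom N2$, so $d<N$ and $Nd-2a=d$. It then holds because the cross links form a cut.

Decrease $b_1$ and $b_2$ to nonnegative integers with sum $Nd-2a$. Next, as long as $a<L$ and $b_1,b_2>0$, make the exchange
\[
(a,b_1,b_2)\ \longmapsto\ (a+1,\ b_1-1,\ b_2-1).
\]
This preserves $b_1+b_2=Nd-2a\le N^2$. By \eqref{eq:assume}, it also preserves
\[
c_1a+c_{1,2}b_1\le C_1(\cE_1),\qquad c_2a+c_{2,1}b_2\le C_2(\cE_2).
\]
At the end put $e=a+b_1$. Then $Nd-e=a+b_2$, so $a(e)=a+\min\{b_1,b_2,L-a\}=a$. Hence $e$ is feasible, and the two left-hand sides above are $\varphi_1(e)$ and $\varphi_2(e)$.
\end{proof}

\begin{theorem}[Equilibrium Network]\label{thm:main}
Assume \eqref{eq:assume}, and let $e^*$ be the least feasible $e$ with $\varphi_2(e)<1$.
\begin{enumerate}
\item If $e^*$ does not exist or $\varphi_1(e^*)\ge1$, every SPE has the null outcome.
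\item Otherwise $S_{e^*}$, followed by no attack, is an SPE outcome with payoffs $(1-\varphi_1(e^*),\,1-\varphi_2(e^*),\,0)$. Every SPE gives operator~1 this payoff, and none gives operator~2 more.
\end{enumerate}
\end{theorem}

\begin{proof}
The function
\[
\varphi_1(e)=c_1e+(c_{1,2}-c_1)\max\{0,\ 2e-Nd,\ e-L\}
\]
is strictly increasing. Given a viable pair, take $e$ from Lemma~\ref{lem:dom}. Then $\varphi_2(e)\le C_2<1$, so $e^*$ exists, $e^*\le e$, and
\[
\varphi_1(e^*)\le\varphi_1(e)\le C_1<1 .
\]
In case 1) there is therefore no viable pair. In case 2) the pair $S_{e^*}$ is viable and minimizes $C_1$. Any viable pair with the same $C_1$ has $e=e^*$, and hence $C_2\ge\varphi_2(e^*)$. Theorem~\ref{thm:spe} now gives both statements.
\end{proof}

\subsection{Complexity and Comparison with the Earlier Algorithm}
Finding $e^*$ takes a scan of at most $Nd+1$ values. Building $H_{a(e^*)}$ takes one pass over the $Nd$ choices of $(s,i)$ if $k<N$, and $O(N^2)$ steps if $k\ge N$. The total is $O(Nk)$, the bound given in \cite{CTZ}.

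Suppose that $k<N$ and $c_2L<1$. For $e\le L+d=Nd-L$ we have $a(e)=\min\{e,L\}$. On this range $\varphi_2$ starts at $Ndc_{2,1}$. It changes by $c_2-2c_{2,1}$ at each step up to $e=L$, and by $-c_{2,1}$ at each later step. This is the recursion in \cite[Algorithm~1]{CTZ}. Since $\varphi_2(L+d)=c_2L<1$, the value $e^*$ lies in this range. Theorem~\ref{thm:main} thus returns the same link counts, costs and null outcomes as that algorithm, with a different wiring.

If $c_2L\ge1$ or $k\ge N$, the earlier recursion can return counts that no resistant network has.

\begin{example}
Let $N=3$, $k=1$, $c_1=0.1$, $c_{1,2}=0.25$ and $c_2=c_{2,1}=0.6$. The recursion gives operator~1 two inner links and three cross links, at cost $0.95$, and leaves one link to operator~2. The degrees in $\cN_2$ then sum to at most $5$, whereas $6$ is needed. Theorem~\ref{thm:main} gives $e^*=5$, $a(e^*)=1$ and $\varphi_1(e^*)=1.1$, so the outcome is null.
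\end{example}

\begin{example}
Let $N=k=3$, and let all four link costs be $0.01$. The recursion stops at $e=0$. Operator~2 would then need $12$ cross links, but only $9$ exist. Theorem~\ref{thm:main} gives $e^*=2$.
\end{example}

\section{Case Studies}\label{sec:cases}
Both instances below are taken from \cite{CTZ}.

\subsection{Five Nodes per Layer}
Let $N=5$, $k=3$, $c_1=c_2=\frac1{20}$ and $c_{1,2}=c_{2,1}=\frac1{10}$. Then $L=8$ and $\varphi_2(e)=2-\frac{3e}{20}$ for $e\le 8$, so $e^*=7$. One of the eight pairs must be twisted, say $\{1,2\}$. The network is the union of the two cycles
\begin{align*}
M_0\cup M_1&:\ x_0\,x_1\,x_4\,x_2\,x_3\,y_3\,y_2\,y_4\,y_1\,y_0\,x_0,\\
M_2\cup M_3&:\ x_1\,y_2\,y_0\,y_3\,y_4\,x_4\,x_3\,x_0\,x_2\,y_1\,x_1 .
\end{align*}
Operator~1 builds the seven links of the form $x_ix_j$. The operators' payoffs are $\frac{13}{20}$ and $\frac1{20}$.

\subsection{The Battlefield Network}
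Let $N=9$, $k=3$, $c_1=\frac1{30}$, $c_{1,2}=\frac1{20}$, $c_2=\frac1{45}$ and $c_{2,1}=\frac2{45}$. Then $L=16$ and $\varphi_2(e)=(72-3e)/45$ for $e\le16$, so $e^*=10$. Each layer has $10$ inner links, and operator~2 builds $16$ cross links, as in \cite{CTZ}. The operators' payoffs are $\frac23$ and $\frac1{15}$. (The first is printed there as $\frac56$.)

\section{Conclusion}\label{sec:conclusion}
For equal layers, odd $k<N$ and cross links no cheaper than inner links, an equilibrium network comes from one wiring rule and one exchange step. A short additional construction covers odd $k\ge N$. For unequal layers, even $k$ or the opposite ordering of costs, Theorem~\ref{thm:spe} still characterizes the equilibria, but neither \cite{CTZ} nor this paper gives a general explicit construction.

\end{document}
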